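\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\brho}{{\boldsymbol\varrho}}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}

\title{\bfseries A Direct Proof of Simultaneous Validity for False Discovery Proportion Bounds under Hidden Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin and Fogarty (2025) bound the number of true null hypotheses in every subset of the outcomes of an observational study, allowing for unmeasured confounding. Their main theorem says that these bounds hold simultaneously with probability at least $1-\alpha$. We prove it by making one substitution in the definition of the bound. The proof needs no result on closed testing, no second representation of the bound, and no worst-case test. The resulting inequality holds for every data set, so it also yields the large-sample version of the theorem for matched studies, where a Taylor expansion takes the place of the Berry--Esseen inequality. Both theorems are proved in full. The ideas are classical, and the contribution is the removal of intermediate results.
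\end{abstract}

\section{Introduction}

An observational study with many outcomes can mislead in two ways. Treatment may depend on covariates that were never recorded, and the outcomes to be reported may be picked after the data have been seen. \citet{lin} address both problems together. For each subset $\cR$ of outcomes and each strength $\Gamma$ of hidden bias, they define an upper bound $v_\Gamma^*(\cR)$ on the number of true null hypotheses in $\cR$, and hence on its false discovery proportion (FDP). Their main result, Theorem~1, states that the bounds hold for all subsets at once with probability at least $1-\alpha$, provided $\Gamma$ is no smaller than the true strength of bias. Their Theorem~2 is its large-sample form for the model of \citet{rosenbaum}.

Their proof rests on two earlier results. \citet{marcus} showed that closed testing controls the familywise error rate, and \citet{gs} deduced from this that it gives simultaneous FDP bounds. \citet{gw} had reached such bounds by inverting tests, and \citet{hemerik} showed that the two constructions agree; see also \citet{ghs}. The shortest validity argument we know of concerns the inversion form and is recorded by \citet[Section~3]{clerico}. In sensitivity analysis, \citet{fs} developed closed testing with a hidden bias that is common to all outcomes.

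In this note we go from the definition of $v_\Gamma^*$ to the theorem in one step. The definition optimizes over a bias configuration and two index sets, and we evaluate it at one choice of the three. The observation behind that choice, that only the test of the intersection of all true hypotheses matters, belongs to \citet{marcus} and underlies all the arguments above. For Theorem~1 the saving is therefore in the number of steps, and we claim no new principle. For Theorem~2 the saving is larger, since the elementary replacement argument of \citet{lindeberg}, which we give in full, is all the analysis required.

\subsection{Motivating example: one test among two million}

The study of childhood abuse in \citet{lin} has $21$ outcomes. The bound is thus built from $2^{21}-1$ intersection tests at each of a continuum of bias configurations. One of these tests concerns exactly the outcomes that abuse does not affect, and is calibrated with the true assignment probabilities. The analyst cannot tell which test this is, and so must search. A proof can simply name it. Whenever it fails to reject, every reported bound that allows for the true bias is correct, whatever the other tests do.

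Section~\ref{sec:setting} fixes notation. Section~\ref{sec:main} presents the main theorem and compares the argument with earlier ones, and Section~\ref{sec:matched} treats matched studies. Formal proofs are in the Supplementary Material.

\section{Multiple outcomes and hidden bias}\label{sec:setting}

\subsection{Hypotheses and false discoveries}

We use the notation of \citet{lin}. There is a null hypothesis $H_k$ for each outcome $k\in[K]=\{1,\ldots,K\}$, and $H_\cJ=\bigcap_{k\in\cJ}H_k$ for $\cJ\subseteq[K]$. The indices of the true hypotheses form a fixed, unknown set $\cH_0$. A subset $\cR\subseteq[K]$ contains $V(\cR)=|\cR\cap\cH_0|$ of them, and if $\cR$ is nonempty its FDP is $V(\cR)/|\cR|$. The level $\alpha\in(0,1)$ is fixed throughout.

\subsection{Sensitivity models and the worst-case bound}

A sensitivity model is a family $(\cP_\Gamma)_{\Gamma\ge1}$ of nonempty sets that increases with $\Gamma$. An element $\brho$ is a hidden bias configuration, with probability measure $\PP_\brho$. The true configuration is $\brho_0$. For each $\cJ$ and $\brho$ we are given a local test $\phi_{\cJ,\brho}\in\{0,1\}$ of $H_\cJ$, where $1$ means rejection, and we set $\phi_{\emptyset,\brho}=0$.

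Closed testing under $\brho$ rejects $H_\cI$ when $\min_{\cJ\supseteq\cI}\phi_{\cJ,\brho}=1$. \citet[Sections~3.1--3.2]{lin} let $v_\brho(\cR)$ be the largest size of an unrejected $\cI\subseteq\cR$, and put $v_\Gamma^*(\cR)=\max_{\brho\in\cP_\Gamma}v_\brho(\cR)$. Written out, their definition is
\begin{equation}\label{eq:def}
v_\Gamma^*(\cR)=\max_{\brho\in\cP_\Gamma}\;\max_{\cI\subseteq\cR}\;
|\cI|\Bigl(1-\min_{\cJ\supseteq\cI}\phi_{\cJ,\brho}\Bigr).
\end{equation}
The maxima are attained because the values lie in $\{0,\ldots,K\}$. If $v_\Gamma^*$ is not measurable, the coverage probabilities below are to be read as inner probabilities.

\section{Simultaneous validity of the sensitivity sets}\label{sec:main}

\subsection{Evaluating the bound at the truth}

\begin{theorem}[Simultaneous validity; \citealp{lin}, Theorem~1]\label{thm:main}
Let each $\phi_{\cJ,\brho}$ have level $\alpha$ for $H_\cJ$ under $\PP_\brho$, and let $\brho_0\in\cP_{\Gamma_0}$. Then
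\[
\PP_{\brho_0}\bigl\{V(\cR)\le v_\Gamma^*(\cR)
\text{ for all }\cR\subseteq[K]\text{ and all }\Gamma\ge\Gamma_0\bigr\}\ge1-\alpha .
\]
On this event, $\{0,1/|\cR|,\ldots,v_\Gamma^*(\cR)/|\cR|\}$ contains the FDP of $\cR$ for all nonempty $\cR$ and all $\Gamma\ge\Gamma_0$.
\end{theorem}

The argument is to take $(\brho,\cI,\cJ)=(\brho_0,\,\cR\cap\cH_0,\,\cH_0)$ in \eqref{eq:def}. This gives, for every data set,
\begin{equation}\label{eq:key}
v_\Gamma^*(\cR)\;\ge\;V(\cR)\,\bigl(1-\phi_{\cH_0,\brho_0}\bigr)
\qquad(\cR\subseteq[K],\ \Gamma\ge\Gamma_0).
\end{equation}
The last factor depends on neither $\cR$ nor $\Gamma$, and it equals one with probability at least $1-\alpha$.

Only the level of $\phi_{\cH_0,\brho_0}$ is used, so the other tests may be arbitrary. The same substitution identifies the coverage event exactly.

\begin{proposition}\label{prop:exact}
Fix $\Gamma$ and the data. Then $V(\cR)\le v_\Gamma^*(\cR)$ for all $\cR\subseteq[K]$ if and only if $\phi_{\cJ,\brho}=0$ for some $\cJ\supseteq\cH_0$ and some $\brho\in\cP_\Gamma$.
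\end{proposition}

Proposition~\ref{prop:exact} is not needed for the theorems. It shows that the one probabilistic input cannot be weakened in general: if $\cH_0=[K]$ and $\cP_\Gamma=\{\brho_0\}$, the coverage event is exactly $\{\phi_{\cH_0,\brho_0}=0\}$.

\subsection{Comparison with earlier arguments}

We know of three earlier routes to Theorem~\ref{thm:main}. Each first establishes the validity of an auxiliary bound, and then transfers it to $v_\Gamma^*$.

\paragraph{Route 1: familywise error control.}
\citet[Section~B.1]{lin} cite \citet{gs} for the validity of $v_{\brho_0}$, and then compare $v_{\brho_0}$ with $v_\Gamma^*$. The cited proof takes from \citet{marcus} an event on which closed testing rejects no true intersection. It then shows that a violated bound would force such a rejection.

\paragraph{Route 2: test inversion.}
For a single family of local tests, the bound $\max\{|\cR\cap\cJ|:\phi_\cJ=0\}$ is seen to be valid by taking $\cJ=\cH_0$ \citep{gw,clerico}. This is the closest precedent for \eqref{eq:key} and is equally short, but its subject is a differently defined bound. To reach Theorem~\ref{thm:main} one must still compare that bound with $v_{\brho_0}$, which is one direction of the equivalence of \citet{hemerik}, and then compare $v_{\brho_0}$ with $v_\Gamma^*$.

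\paragraph{Route 3: worst-case local tests.}
In proving their Theorem~2, \citet[Section~C.1]{lin} pass from $\phi_{\cH_0,\brho_0}$ to the tests $\min_{\brho\in\cP_{\Gamma_0}}\phi_{\cJ,\brho}$ and apply closed testing to these. The resulting bound equals $v_{\Gamma_0}^*$ by their Proposition~2, and monotonicity in $\Gamma$ finishes the argument.

\medskip
Inequality~\eqref{eq:key} is what remains of these arguments when all three variables are chosen together. There is no auxiliary bound, and so nothing to transfer.

\section{Large-sample validity in matched studies}\label{sec:matched}

\subsection{Assignment probabilities and local tests}

Let $\cM_1,\ldots,\cM_B$ be matched sets with one treated unit each, and let $Z_i$ indicate treatment of unit $i$. All probabilities are conditional on the potential outcomes, the covariates and the matched design. Under $\PP_\brho$, assignments in different sets are independent and $\PP_\brho(Z_i=1)=\varrho_i$. In the model of \citet{rosenbaum}, $\cP_\Gamma$ consists of the positive vectors $\brho$ that sum to one in each set and satisfy $\varrho_i\le\Gamma\varrho_{i'}$ for $i,i'$ in the same set.

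Here $H_k$ says that treatment changes outcome $k$ for no unit. It is tested with $T_k=\sum_iZ_iq_{ik}$. The scores $q_{ik}$ are functions of the observed values of outcome $k$, so they are constants when $H_k$ is true. Put
\[
\mu_{k,\brho}=\sum_i\varrho_iq_{ik},\qquad
\sigma_{k,\brho}^2=\sum_{b=1}^B\Bigl\{\sum_{i\in\cM_b}\varrho_iq_{ik}^2-\Bigl(\sum_{i\in\cM_b}\varrho_iq_{ik}\Bigr)^2\Bigr\}.
\]
With $\Phi$ the standard normal distribution function, the two-sided $p$-values and the Bonferroni tests for nonempty $\cJ$ are
\begin{equation}\label{eq:bonf}
p_{k,\brho}=2\Bigl\{1-\Phi\Bigl(\frac{|T_k-\mu_{k,\brho}|}{\sigma_{k,\brho}}\Bigr)\Bigr\},\qquad
\phi_{\cJ,\brho}=\mathbf 1\Bigl\{\min_{k\in\cJ}p_{k,\brho}\le\frac{\alpha}{|\cJ|}\Bigr\}.
\end{equation}
Any convention may be used for $p_{k,\brho}$ when $\sigma_{k,\brho}=0$.

\subsection{Validity under the normal approximation}

\begin{theorem}[Asymptotic validity; cf.\ \citealp{lin}, Theorem~2]\label{thm:asym}
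Let $K$ be fixed and $B\to\infty$. Suppose that $\brho_0\in\cP_{\Gamma_0}$, that $\sigma_{k,\brho_0}>0$ for $k\in\cH_0$, and that
\[
L_B:=\max_{k\in\cH_0}\;\sigma_{k,\brho_0}^{-3}\sum_{b=1}^B
\E_{\brho_0}\Bigl|\sum_{i\in\cM_b}(Z_i-\varrho_{0i})q_{ik}\Bigr|^3\longrightarrow0,
\]
where an empty maximum is zero. Then, for the tests \eqref{eq:bonf}, the conclusions of Theorem~\ref{thm:main} hold with $1-\alpha-o(1)$ in place of $1-\alpha$.
\end{theorem}

\citet{lin} assume that the same ratio tends to zero uniformly over all outcomes and all configurations in the sensitivity model. Their condition implies the one above.

Because \eqref{eq:key} is deterministic, it applies unchanged to approximate tests. It remains only to bound $\PP_{\brho_0}(\phi_{\cH_0,\brho_0}=1)$, which calls for tail bounds on at most $K$ sums of independent variables under a single distribution. We obtain these by replacing the summands with normal variables one at a time, following \citet{lindeberg}. \citet[Section~2.2]{fs} already note that the Lindeberg condition gives asymptotic normality of these statistics.

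\begin{remark}
For fixed $\brho$ and $\cJ$, the best choice of $\cI$ in \eqref{eq:def} is $\cR\cap\cJ$. Hence $v_\Gamma^*(\cR)$ is the largest value of $|\cR\cap\cJ|$ over sets $\cJ$ with $\phi_{\cJ,\brho}=0$ for some $\brho\in\cP_\Gamma$. This is the identity in Proposition~2 of \citet{lin}, on which their integer program is based. Our proofs do not use it, but it shows that both theorems apply to that form of the bound as well.
\end{remark}

\section{Discussion}

The finite-sample and large-sample guarantees both follow from \eqref{eq:key}. The same inequality shows what must be checked in any other sensitivity model: that the model contains the true configuration, and that the test of the true intersection has the right level there. No approximation is needed uniformly over the model.

The elementary proof of Theorem~\ref{thm:asym} has one cost. The theorem asserts no rate of convergence, but the Berry--Esseen argument of \citet{lin} gives an error linear in the third-moment ratio, whereas ours gives an error of order $KL_B^{1/4}$. Their results on computing $v_\Gamma^*$ and on screening are separate from validity and are not treated here.

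\begin{thebibliography}{99}

\bibitem[Clerico et~al.(2026)]{clerico}
Clerico, E., Ota, H., and Imaizumi, M. (2026).
Local simultaneous true-discovery bounds. arXiv:2612.07282.

\bibitem[Fogarty and Small(2016)]{fs}
Fogarty, C.~B. and Small, D.~S. (2016).
Sensitivity analysis for multiple comparisons in matched observational studies through quadratically constrained linear programming.
\emph{Journal of the American Statistical Association}, 111:1820--1830.

\bibitem[Genovese and Wasserman(2006)]{gw}
Genovese, C.~R. and Wasserman, L. (2006).
Exceedance control of the false discovery proportion.
\emph{Journal of the American Statistical Association}, 101:1408--1417.

\bibitem[Goeman et~al.(2021)]{ghs}
Goeman, J.~J., Hemerik, J., and Solari, A. (2021).
Only closed testing procedures are admissible for controlling false discovery proportions.
\emph{The Annals of Statistics}, 49:1218--1238.

\bibitem[Goeman and Solari(2011)]{gs}
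Goeman, J.~J. and Solari, A. (2011).
Multiple testing for exploratory research.
\emph{Statistical Science}, 26:584--597.

\bibitem[Hemerik et~al.(2019)]{hemerik}
Hemerik, J., Solari, A., and Goeman, J.~J. (2019).
Permutation-based simultaneous confidence bounds for the false discovery proportion.
\emph{Biometrika}, 106:635--649.

\bibitem[Lin and Fogarty(2025)]{lin}
Lin, M. and Fogarty, C.~B. (2025).
Simultaneous inference for false discovery proportions under sensitivity models for observational studies. arXiv:2512.06601.

\bibitem[Lindeberg(1922)]{lindeberg}
Lindeberg, J.~W. (1922).
Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung.
\emph{Mathematische Zeitschrift}, 15:211--225.

\bibitem[Marcus et~al.(1976)]{marcus}
Marcus, R., Peritz, E., and Gabriel, K.~R. (1976).
On closed testing procedures with special reference to ordered analysis of variance.
\emph{Biometrika}, 63:655--660.

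\bibitem[Rosenbaum(1987)]{rosenbaum}
Rosenbaum, P.~R. (1987).
Sensitivity analysis for certain permutation inferences in matched observational studies.
\emph{Biometrika}, 74:13--26.

\end{thebibliography}

\newpage
\begin{center}
{\LARGE\bfseries Supplementary Material}
\end{center}
\appendix

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
For any $\cR$ and any $\Gamma\ge\Gamma_0$, the choice $\brho=\brho_0\in\cP_\Gamma$, $\cI=\cR\cap\cH_0\subseteq\cR$, $\cJ=\cH_0\supseteq\cI$ is allowed in \eqref{eq:def}, so
\[
v_\Gamma^*(\cR)\ge V(\cR)\,(1-\phi_{\cH_0,\brho_0}).
\]
Since $H_{\cH_0}$ is true, $\PP_{\brho_0}(\phi_{\cH_0,\brho_0}=0)\ge1-\alpha$. This proves the first claim, and dividing by $|\cR|$ gives the second.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exact}}

\begin{proof}
Given such $\cJ$ and $\brho$, use them in \eqref{eq:def} with $\cI=\cR\cap\cH_0$ to get $v_\Gamma^*(\cR)\ge V(\cR)$. For the converse, take $\cJ=\emptyset$ if $\cH_0$ is empty. Otherwise $v_\Gamma^*(\cH_0)\ge|\cH_0|>0$. In \eqref{eq:def} this requires $\cI=\cH_0$ and $\phi_{\cJ,\brho}=0$ for some $\cJ\supseteq\cH_0$ and $\brho\in\cP_\Gamma$.
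\end{proof}

\section{Proofs for Section~\ref{sec:matched}}

\subsection{Proof of Theorem~\ref{thm:asym}}

\begin{proof}
All probabilities are under $\brho_0$. Inequality~\eqref{eq:key} made no use of the levels of the tests, so it suffices to show that $\limsup_B\PP(\phi_{\cH_0,\brho_0}=1)\le\alpha$. This probability is zero when $\cH_0$ is empty, so let $m=|\cH_0|\ge1$.

Fix $\epsilon>0$ and a smooth $g:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-\epsilon]$ and $1$ on $[0,\infty)$. Put $M_\epsilon=\sup|g'''|<\infty$. For a given $k\in\cH_0$, let
\[
X_b=\frac{1}{\sigma_{k,\brho_0}}\sum_{i\in\cM_b}(Z_i-\varrho_{0i})q_{ik},
\qquad
S=\sum_{b=1}^BX_b=\frac{T_k-\mu_{k,\brho_0}}{\sigma_{k,\brho_0}}.
\]
As $H_k$ is true, the $X_b$ are independent with mean zero, and their variances $s_b^2$ sum to one. Take $Y_b\sim\mathcal N(0,s_b^2)$, independent of each other and of $X_1,\ldots,X_B$. Then $Y=\sum_bY_b$ is standard normal, and Jensen's inequality gives $\E|Y_b|^3=\sqrt{8/\pi}\,s_b^3\le2\,\E|X_b|^3$.

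Let $z=\Phi^{-1}\{1-\alpha/(2m)\}$ and $W_b=\sum_{a<b}X_a+\sum_{a>b}Y_a-z$. Then
\begin{align*}
\E g(S-z)-\E g(Y-z)
&=\sum_{b=1}^B\E\bigl\{g(W_b+X_b)-g(W_b+Y_b)\bigr\}\\
&\le\frac{M_\epsilon}{6}\sum_{b=1}^B\bigl(\E|X_b|^3+\E|Y_b|^3\bigr)
\le\frac{M_\epsilon L_B}{2}.
\end{align*}
The equality is a telescoping sum. For the first inequality, expand $g$ to second order about $W_b$. The terms of order at most two cancel in expectation, because $X_b$ and $Y_b$ are independent of $W_b$ and have the same first two moments.

Now $\mathbf 1\{x\ge0\}\le g(x)\le\mathbf 1\{x\ge-\epsilon\}$, and the standard normal density is less than $1/2$. Therefore
\[
\PP(S\ge z)\le\PP(Y\ge z-\epsilon)+\frac{M_\epsilon L_B}{2}
\le\frac12\Bigl(\frac{\alpha}{m}+\epsilon+M_\epsilon L_B\Bigr).
\]
The same bound holds for $-S$. Since $p_{k,\brho_0}\le\alpha/m$ exactly when $|S|\ge z$, summing over the two tails and over $k\in\cH_0$ gives
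\begin{equation}\label{eq:size}
\PP(\phi_{\cH_0,\brho_0}=1)\le\alpha+K(\epsilon+M_\epsilon L_B).
\end{equation}
Let $B\to\infty$ and then $\epsilon\to0$.
\end{proof}

For the rate mentioned in the Discussion, obtain $g$ by rescaling one fixed function, so that $M_\epsilon=M_1\epsilon^{-3}$, and put $\epsilon=L_B^{1/4}$ in \eqref{eq:size}.

\end{document}
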